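\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\vect}{vec}

\title{A Short Proof of Alignment for Kronecker Adapters:\\ Relative Error Matters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai et al.\ showed that a Kronecker adapter trained from a small initialization aligns with the first gradient of full fine-tuning. Their proof combines an additive error estimate with imported lemmas that rest on Wedin's $\sin\theta$ theorem. In this paper, we give a short elementary proof. We follow one combination of components at a time and bound its relative distance from the linearized dynamics by a single induction. Alignment then follows from the definition of singular vectors. We recover the stated initialization scale, number of steps and probability bound in both rank regimes. The argument also allows a larger initialization, with exponent $\kappa$ in place of $3\kappa/2$, where $\kappa$ is the condition number of the reshaped gradient. Finally, we make explicit what the constants in the theorem depend on.
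\end{abstract}

\section{Introduction}

Adapters fine-tune a pretrained weight $W_0$ through a small number of parameters. LoRA \citep{hu} adds a product of two thin matrices. A Kronecker adapter \citep{edalati,bai} adds a sum of $r$ Kronecker products,
\[
W=W_0+\sum_{i=1}^r B^{(i)}\otimes A^{(i)},\qquad
A^{(i)}\in\R^{r_1\times \din/r_2},\quad B^{(i)}\in\R^{\dout/r_1\times r_2}.
\]
\citet{bai} base their rules for choosing $r_1$, $r_2$ and $r$ on one main result, their Theorem 3.2, whose full version is their Theorem B.1. It says that gradient descent from a small random start turns the components $A^{(i)}$ toward the Kronecker singular subspace of the full fine-tuning gradient.

The proof of this result is spread over several papers. \citet{bai} bound the additive error between the true and the linearized dynamics. They then quote an alignment lemma of \citet{zhang}. That lemma adapts a perturbation lemma of \citet{stoger}, which uses the theorem of \citet{wedin}. This leads us to ask
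\begin{itemize}
\item \textit{whether alignment can be proved without subspace perturbation theory}, and
\item \textit{whether such a proof keeps every quantitative feature of the theorem.}
\end{itemize}
The answer to both questions is yes. This paper makes the following contributions.
\begin{itemize}
\item We prove the full theorem from one deterministic lemma, whose proof takes less than a page (Appendix~\ref{app:proof}). The only results we quote are three standard tail bounds for random matrices, none of which concerns the dynamics.
\item We obtain a larger admissible initialization from the same lemma (Remark~\ref{rem:scale}).
\item We identify three ratios that the original proof treats as bounded, and show that the statement is false if any one of them is unrestricted (Appendix~\ref{app:constants}). These examples are not part of the proof.
\end{itemize}

\subsection{Related Works}

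\paragraph{Alignment from small initialization.}
The idea of comparing early gradient descent with a power iteration is taken from \citet{stoger}. It was extended to asymmetric factorizations by \citet{soltanolkotabi}, to LoRA by \citet{zhang}, and to Kronecker adapters by \citet{bai}. We keep this idea, and we keep the reshaping used by \citet{bai}. What we change is how the comparison is measured and used, as summarized in Table~\ref{tab:compare}. We know of no other proof of the theorem. For gradient flow, \citet{xu} analyze the alignment phase of LoRA with a rank-one shift, and \citet{martin} derive alignment from a closed-form solution that needs whitened inputs and a scaled orthonormal initialization. Neither covers the present setting.

\paragraph{Perturbation bounds.}
Measuring perturbations in relative terms is a classical idea in numerical linear algebra \citep{eisenstat}. Bounding the parts of an iterate inside and outside the target subspace separately is standard for the noisy power method \citep{hardt}. Our last step is in the spirit of both, but uses no result from either.

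\begin{table}[t]
\centering
\caption{The deterministic steps of the two proofs. Numbers in the middle column refer to \citet{bai}.}
\label{tab:compare}
\small
\begin{tabular}{@{}p{2.5cm}p{6.9cm}p{5.4cm}@{}}
\toprule
\textbf{Step} & \textbf{Earlier proof} & \textbf{This paper}\\
\midrule
Linear dynamics & Matrix closed form (Lemma B.2, imported) & A recursion for two scalars\\
Nonlinear term & Additive bound, by induction and a sum over all past errors (Theorem B.3) & Relative bound, by a one-step induction\\
Alignment & Lemma B.4 (imported), which needs bounds on both sides of a spectral gap and Wedin's theorem & Two triangle inequalities and the definition of singular vectors\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j(M)$ for the $j$-th largest singular value of $M$. The columns of $U_j(M)$ are $j$ leading left singular vectors of $M$, with ties broken arbitrarily. A pair of vectors has norm $|(a,b)|=\max(\|a\|,\|b\|)$. The numbers of entries of $A^{(i)}$ and $B^{(i)}$ are
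\[
m=r_1\din/r_2,\qquad n=r_2\dout/r_1 .
\]

\section{Preliminaries}

\subsection{Kronecker Adapters}
Cut a $\dout\times\din$ matrix into blocks of size $r_1\times\din/r_2$, and list the vectorized blocks as the columns of an $m\times n$ matrix. This rearrangement $\cK$ \citep{vanloan} is called $\operatorname{Kreshape}$ by \citet{bai}. It permutes entries, so it preserves the Frobenius inner product. It sends $B^{(i)}\otimes A^{(i)}$ to $\vect(A^{(i)})\vect(B^{(i)})^\top$. Hence $\cK(W-W_0)=AB^\top$, where
\[
A=[\vect A^{(1)},\dots,\vect A^{(r)}]\in\R^{m\times r},\qquad
B=[\vect B^{(1)},\dots,\vect B^{(r)}]\in\R^{n\times r}.
\]

\subsection{Problem Settings}
The columns of $X\in\R^{\din\times N}$ are i.i.d., centered, isotropic and sub-Gaussian. The labels $Y\in\R^{\dout\times N}$ are arbitrary. Gradient descent with step size $\eta>0$ on $\frac1{2N}\|Y-WX\|_F^2$ produces iterates $(A_t,B_t)$. It starts from $B_0=0$ and $A_0=\alpha\Omega$, where $\alpha>0$ and $\Omega$ is a standard Gaussian matrix independent of the data. Put
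\[
\Sigma=\tfrac1N XX^\top,\qquad G_0=\tfrac1N(Y-W_0X)X^\top,\qquad G=\cK(G_0).
\]
Our $A_t,B_t,G$ are the matrices $\widetilde A_t,\widetilde B_t,\widetilde G_0$ of \citet{bai}.

Let $G$ have rank $r^*$, with $1\le r^*\le r$, and nonzero singular values $\sigma_1\ge\dots\ge\sigma_{r^*}$. Let $U=U_{r^*}(G)$, and let $U_\perp$ be an orthonormal basis of the orthogonal complement of its range. The condition number and the slowest and fastest growth rates are
\[
\kappa=\sigma_1/\sigma_{r^*},\qquad g=1+\eta\sigma_{r^*},\qquad h=1+\eta\sigma_1 .
\]
Finally, $K\ge1$ denotes an upper bound for the sub-Gaussian norm of the inputs and for the three ratios
\begin{equation}\label{eq:ratios}
\din/N,\qquad r/m,\qquad \eta\sigma_{r^*}.
\end{equation}

\section{Main Results}
Section~\ref{sec:theorem} states the alignment theorem. Section~\ref{sec:lemma} states the deterministic lemma behind it and explains the argument. Both are proved in Appendix~\ref{app:proof}.

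\subsection{Alignment with Full Fine-Tuning}\label{sec:theorem}

\begin{theorem}[Theorems 3.2 and B.1 of \citealp{bai}]\label{thm:main}
Let $\theta\in(0,1)$ and $\xi\in(0,1]$, and set
\[
\gamma=\begin{cases}\xi/r,& r^*\le r<2r^*,\\ 1,& r\ge 2r^*,\end{cases}
\qquad\quad \rho=\frac{24\sqrt m}{\theta\gamma}.
\]
Suppose that
\begin{equation}\label{eq:alpha}
\alpha\le\rho^{-3\kappa/2}\sqrt{\frac{\sigma_1}{94.5\sqrt r\,m}},
\end{equation}
and let $T$ be the largest even integer with $T\le\ln\rho/\ln(1+\eta\sigma_{r^*})$. Then
\[
\|U_\perp^\top U_{r^*}(A_T)\|\le\theta,
\]
except with probability at most
\begin{equation}\label{eq:prob}
2e^{-N}+C_1e^{-m}+\begin{cases}(C_2\xi)^{r-r^*+1},& r^*\le r<2r^*,\\ C_3e^{-r},& r\ge2r^*,\end{cases}
\end{equation}
where $C_1,C_2,C_3$ depend only on $K$.
\end{theorem}

Since $r^*$, $\kappa$ and the $\sigma_i$ depend on the data, \eqref{eq:prob} is read in two stages. The first term bounds the probability of an exceptional set of inputs. For all other data satisfying the hypotheses, the remaining terms bound the probability of failure over $\Omega$. Values $\xi>1$ are omitted because they make the bound trivial.

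\begin{remark}[The constants]\label{rem:constants}
\citet{bai} call their constants universal and do not mention $K$, but their proof takes it to be of order one. Their covariance estimate (Lemma E.2) needs a bounded sub-Gaussian norm and $\din\lesssim N$; \citet{zhang}, whose setting they follow, assume $\din<N$ explicitly. Their Lemmas E.3 and E.4 assume $m>2r$. They also do not round the stopping time, which costs a factor of up to $1+\eta\sigma_{r^*}$ in the growth. Proposition~\ref{prop:constants} shows that no proof can make the constants independent of any of the ratios in \eqref{eq:ratios}.
\end{remark}

\subsection{Relative Error Suffices}\label{sec:lemma}

\begin{lemma}[Deterministic alignment]\label{lem:det}
Fix any data, any $\eta>0$, any $A_0\ne0$ and $B_0=0$. Let $\theta\in(0,1)$ and let $T\ge0$ be even. If
\begin{align}
24\sqrt r\,\|\Sigma\|\,\|A_0\|^2h^{2T}&\le\theta\sigma_1,\label{eq:small}\\
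6\|A_0\|&\le\theta g^T\sigma_{r^*}(U^\top A_0),\label{eq:long}
\end{align}
then $\|U_\perp^\top U_{r^*}(A_T)\|\le\theta$.
\end{lemma}

Condition \eqref{eq:small} says that the fastest direction is still small at time $T$. Condition \eqref{eq:long} says that the slowest direction has outgrown the initialization.

The reason the proof is short is that a gradient step acts on $(A_t,B_t)$ from the left. So for each $w\in\R^r$, the nonlinear term moves the pair $(A_tw,B_tw)$ by a small multiple of \emph{its own} size. Consequently $A_Tw$ agrees with its linearization up to relative error $\theta/3$, for all $w$ at once. We may therefore choose $w$ afterwards, from the right singular vectors of $A_T$ itself. The singular subspaces of the true and the linearized iterates never have to be compared.

\begin{remark}[Explicit constants and a larger initialization]\label{rem:scale}
Suppose that $r\le m$ and $\eta\sigma_{r^*}\le1$, and fix data with $\|\Sigma\|\le4$. Then Part 3 of Appendix~\ref{app:proof} applies with $c=4$. For every $m$ it bounds the failure probability by $e^{-m}+(16\gamma\sqrt r/q)^q$, where $q=r-r^*+1$. The first inequality in \eqref{eq:check} shows that \eqref{eq:alpha} can be relaxed to
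\[
\alpha\le\rho^{-\kappa}\sqrt{\frac{\theta\sigma_1}{1536\sqrt r\,m}} .
\]
Since $\theta\rho\ge24\sqrt m$, this exceeds the bound in \eqref{eq:alpha} by a factor of at least $m^{1/4}\rho^{(\kappa-1)/2}$.
\end{remark}

\section{Conclusion and Limitations}
The alignment theorem for Kronecker adapters follows from one induction on a relative error and three standard tail bounds. The choice $r_1=r_2=1$ gives the same proof for LoRA. Like the original theorem, the result concerns a linear model in the early phase of training. We do not revisit the other results of \citet{bai}, on the factor $B_t$ and on the scaling factor, and we do not claim that the scale in Remark~\ref{rem:scale} is optimal.

\appendix

\section{The Alignment of $A_t$}\label{app:proof}

\paragraph{Part 1: The update rule.}
The gradient of the loss with respect to $W$ is $(W-W_0)\Sigma-G_0$. By the chain rule,
\begin{equation}\label{eq:gd}
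A_{t+1}=A_t+\eta(G-R_t)B_t,\qquad B_{t+1}=B_t+\eta(G-R_t)^\top A_t,
\end{equation}
where $R_t=\cK\big(\cK^{-1}(A_tB_t^\top)\,\Sigma\big)$. Since $\cK$ preserves the Frobenius norm,
\begin{equation}\label{eq:R}
\|R_t\|\le\|\Sigma\|\,\|A_tB_t^\top\|_F\le\sqrt r\,\|\Sigma\|\,\|A_t\|\,\|B_t\|.
\end{equation}

\paragraph{Part 2: Proof of Lemma~\ref{lem:det}.}
Define $H(a,b)=(a+\eta Gb,\;b+\eta G^\top a)$, so that $|Hz|\le h|z|$. For $w\in\R^r$, the true and the linear orbits are
\[
z_t=(a_t,b_t)=(A_tw,B_tw),\qquad \bar z_t=(\bar a_t,\bar b_t)=H^t(A_0w,0).
\]

\emph{The linear orbit.} Use the singular bases of $G$. For $i\le r^*$, the $i$-th coordinates of $\bar a_t$ and $\bar b_t$ are $(A_0w)_i\phi_t$ and $(A_0w)_i\psi_t$, where
\[
(\phi_0,\psi_0)=(1,0),\qquad (\phi_{t+1},\psi_{t+1})=(\phi_t+\eta\sigma_i\psi_t,\;\psi_t+\eta\sigma_i\phi_t).
\]
All other coordinates are constant. Both sequences are nonnegative and nondecreasing, so $|\bar z_t|$ is nondecreasing. Also $\phi_t\pm\psi_t=(1\pm\eta\sigma_i)^t$. As $T$ is even, this gives $\phi_T\ge\psi_T$ and $\phi_T\ge g^T/2$. Hence
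\begin{equation}\label{eq:lin}
|\bar z_T|=\|\bar a_T\|\ge\tfrac12g^T\|U^\top A_0w\|,\qquad U_\perp^\top\bar a_T=U_\perp^\top A_0w.
\end{equation}

\emph{The relative error.} Put $\varepsilon_t=\frac\theta3h^{2(t-T)}$. We claim that for $0\le t\le T$,
\begin{equation}\label{eq:rel}
|z_t-\bar z_t|\le\varepsilon_t|\bar z_t|\qquad\text{for all }w.
\end{equation}
This is clear for $t=0$. Suppose it holds for some $t<T$. Then $|z_t|\le2|\bar z_t|\le2h^t\|A_0w\|$ for all $w$, so $\|A_t\|,\|B_t\|\le2h^t\|A_0\|$. Now \eqref{eq:R} and \eqref{eq:small} give $\|R_t\|\le\varepsilon_t\sigma_1/2$. By \eqref{eq:gd},
\[
|z_{t+1}-\bar z_{t+1}|\le h|z_t-\bar z_t|+\eta\|R_t\|\,|z_t|
\le(h+\eta\sigma_1)\,\varepsilon_t|\bar z_t|\le\varepsilon_{t+1}|\bar z_{t+1}|,
\]
because $h+\eta\sigma_1\le h^2$. This proves \eqref{eq:rel}.

\emph{The angle.} At $t=T$, \eqref{eq:rel} gives $\|A_Tw-\bar a_T\|\le\frac\theta3\|\bar a_T\|$, and so $\|\bar a_T\|\le\frac32\|A_Tw\|$. Together with \eqref{eq:lin}, this yields for all $w$
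\begin{equation}\label{eq:two}
\|A_Tw\|\ge\tfrac13g^T\|U^\top A_0w\|,\qquad
\|U_\perp^\top A_Tw\|\le\|A_0w\|+\tfrac\theta2\|A_Tw\|.
\end{equation}
The first inequality, the min--max formula and \eqref{eq:long} give $\sigma_{r^*}(A_T)\ge2\|A_0\|/\theta$. So every unit vector in the range of $U_{r^*}(A_T)$ equals $A_Tw$ for some $w$ with $\|w\|\le\theta/(2\|A_0\|)$. For this $w$, the second inequality gives $\|U_\perp^\top A_Tw\|\le\theta/2+\theta/2$. \qed

\paragraph{Part 3: Proof of Theorem~\ref{thm:main}.}
Let $q=r-r^*+1$, and take $c=c(K)\ge(1+K)^2$ large enough. Given the data, $U^\top\Omega$ is a standard Gaussian $r^*\times r$ matrix. Apply the three parts of Lemma~\ref{lem:tails} with $s=\sqrt N$, $s=\sqrt{2m}$ and $s=c^2\gamma/4$. They show that the bounds
\begin{equation}\label{eq:events}
\|\Sigma\|\le c,\qquad \|A_0\|\le c\alpha\sqrt m,\qquad \sigma_{r^*}(U^\top A_0)\ge c^2\alpha\gamma/4
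\end{equation}
fail with probabilities at most $2e^{-N}$, $e^{-m}$ and $(c^2\gamma\sqrt r/q)^q$, respectively. If $r<2r^*$, the last quantity is at most $(c^2\xi)^q$. If $r\ge2r^*$, then $q>r/2$, so it is at most $e^{-r}$ once $\sqrt r\ge2e^2c^2$. Smaller values of $r$ are covered by enlarging $C_3$. Thus \eqref{eq:events} fails with probability at most \eqref{eq:prob}. By enlarging $C_1$ in the same way, we may assume $94.5\sqrt m\ge c^3$. (For $c=4$ this always holds.)

It remains to check that \eqref{eq:events} implies the hypotheses of Lemma~\ref{lem:det}. The choice of $T$ and the bound $g^2\le c$ give $\rho/c\le g^T\le\rho$. Therefore
\[
\theta g^T\sigma_{r^*}(U^\top A_0)\ge\frac{24\sqrt m}{c\gamma}\cdot\frac{c^2\alpha\gamma}4=6c\alpha\sqrt m\ge6\|A_0\|,
\]
which is \eqref{eq:long}. Bernoulli's inequality gives $h\le g^\kappa$, so $h^T\le\rho^\kappa$. Using \eqref{eq:alpha} and $\rho^\kappa\ge24\sqrt m/\theta$, we get
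\begin{equation}\label{eq:check}
24\sqrt r\,\|\Sigma\|\,\|A_0\|^2h^{2T}\le24c^3\sqrt r\,m\,\alpha^2\rho^{2\kappa}
\le\frac{24c^3\sigma_1}{94.5\,\rho^\kappa}\le\frac{c^3}{94.5\sqrt m}\,\theta\sigma_1\le\theta\sigma_1,
\end{equation}
which is \eqref{eq:small}. \qed

\section{The Dependence of the Constants}\label{app:constants}
This section supports Remark~\ref{rem:constants} and is not used in Appendix~\ref{app:proof}.

\begin{proposition}\label{prop:constants}
Let the inputs have independent uniform $\pm1$ entries. Allow one ratio in \eqref{eq:ratios} to be arbitrary, and keep the other two at most $1$. Then Theorem~\ref{thm:main} holds for no fixed constants in \eqref{eq:prob}. This remains so if, for a fixed $C$, alignment is only required at some integer time $0\le t\le C\ln\rho/\ln g$.
\end{proposition}

\begin{proof}
Take $r_1=\dout=m$ and $r_2=\din$, so that $\cK$ is the identity. Let $\lambda$ be the top eigenvalue of $\Sigma$, with unit eigenvector $v$. As $\Sigma$ has trace $\din$ and rank at most $N$, we have $\lambda\ge\din/N$. Fix a unit vector $u\in\R^m$ and put $Y=(W_0+\lambda^{-1}uv^\top)X$. Then $G=uv^\top$ and $r^*=\kappa=\sigma_1=1$. Take $\theta=1/2$, $r\ge2$ and equality in \eqref{eq:alpha}. Thus $\alpha^2=\beta/\sqrt r$, where $\beta$ and $\rho$ depend only on $m$.

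Start from $\din=1$ and $r=N=m$, with $m\ge8$ so large that \eqref{eq:prob} is below $1/2$. We will send one of $\eta$, $\din$, $r$ to infinity. Let $\hat u_t$ be a top unit eigenvector of $M_t=A_tA_t^\top$. Alignment means $\langle\hat u_t,u\rangle^2\ge3/4$. By rotation invariance and Markov's inequality,
\[
\Prob\big(\langle\hat u_0,u\rangle^2\ge1/2\big)\le2/m\le1/4 .
\]
So it suffices to show that, up to sign, $\hat u_t-\hat u_0\to0$ in probability, uniformly over the allowed times.

\emph{Case 1: $\eta\to\infty$.} Eventually the only allowed time is $t=0$.

In the other two cases we take $\eta$ small. The iterates have the form $B_t=vb_t^\top$ with $b_t\in\R^r$. For $\eta\le1$, the allowed times satisfy $\tau=\eta t\le2C\ln\rho$. Consider the flow
\[
\dot A=fb^\top,\qquad\dot b=A^\top f,\qquad\text{where } f=u-\lambda Ab .
\]
It satisfies $\dot f=-\lambda(\|b\|^2I+AA^\top)f$. Hence $\|f\|\le1$, the flow exists for all time, and $\|Ab\|\le2/\lambda$. For $M=AA^\top$ we get
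\[
\|\dot M\|=\|f(Ab)^\top+(Ab)f^\top\|\le4\|f\|/\lambda.
\]
Gradient descent is the Euler scheme of this flow, and converges to it on bounded intervals as $\eta\to0$. Choosing $\eta$ small in terms of $\din$ and $r$, we need only treat the flow.

\emph{Case 2: $\din\to\infty$.} Here $\|M-M_0\|\le4\tau/\lambda\to0$. The law of $M_0$ is fixed and its top eigenvalue is almost surely simple. So the movement of the top eigenvector tends to zero in probability.

\emph{Case 3: $r\to\infty$.} Here $\lambda=1$. The flow conserves $A^\top A-bb^\top$, so $\sigma_m(A)^2\ge\mu:=\sigma_m(A_0)^2$. Therefore $\|f\|\le e^{-\mu\tau}$ and $\|M-M_0\|\le4/\mu$. By the central limit theorem,
\[
M_0-\beta\sqrt r\,I=\beta\,(\Omega\Omega^\top-rI)/\sqrt r
\]
converges in law to a multiple of a GOE matrix, whose top eigenvalue is almost surely simple. In particular $\mu\to\infty$ in probability. Subtracting $\beta\sqrt r\,I$ does not change eigenvectors, so we conclude as in Case 2.
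\end{proof}

\section{Basic Lemmas}
The following published bounds are the only results quoted in Appendix~\ref{app:proof}. They play the roles of Lemmas E.2--E.4 of \citet{bai}.

\begin{lemma}\label{lem:tails}
Let $s>0$.
\begin{enumerate}
\item[(i)] \textup{\citep[Theorem 4.6.1]{vershynin}} Let $X\in\R^{d\times N}$ have independent, centered, isotropic columns of sub-Gaussian norm at most $K$. Then, for an absolute constant $C$,
\[
\Prob\big(\|X\|>\sqrt N+CK^2(\sqrt d+s)\big)\le2e^{-s^2}.
\]
\item[(ii)] \textup{\citep[Theorem II.13]{davidson}} A standard Gaussian $\Omega\in\R^{m\times r}$ satisfies
\[
\Prob\big(\|\Omega\|>\sqrt m+\sqrt r+s\big)\le e^{-s^2/2}.
\]
\item[(iii)] \textup{(\citealp[proof of Lemma 4.1]{chen}; \citealp[Proposition A.3]{halko})} Let $\Gamma\in\R^{k\times r}$ be standard Gaussian, with $k\le r$ and $q=r-k+1$. Then
\[
\Prob\big(\sigma_k(\Gamma)\le s\big)\le\big(e\,s\sqrt r/q\big)^q.
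\]
\end{enumerate}
\end{lemma}

The references state (iii) for $k\ge2$. For $k=1$ it follows from Markov's inequality:
\[
\Prob(\|\Gamma\|\le s)\le e^{r/2}\,\mathbb{E}\,e^{-r\|\Gamma\|^2/(2s^2)}=e^{r/2}(1+r/s^2)^{-r/2}\le(es/\sqrt r)^r .
\]

\end{document}
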